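\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\GG}{\mathbb G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\epsilon}
\newcommand{\op}{o_{\PP}}
\newcommand{\Op}{O_{\PP}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Efficient inference under unmeasured confounding\\ with a bounded number of reads per cell}
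\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests for differential expression in count data adjust for unmeasured confounders by estimating them in every cell. We ask whether this is necessary. We study the Poisson factor model with $n$ cells, $p$ genes and discrete covariates, when a cell has a bounded expected number of reads over all genes together. No confounder can then be estimated consistently. Nevertheless, we construct an asymptotically normal estimator of a direct effect, together with a consistent standard error. It attains the efficiency bound of an oracle who knows the distribution of the confounders and the coefficients of all other genes. The confounding mechanism is arbitrary, any $o(p)$ genes may be affected, and the only rate conditions are $n/p\to\infty$ and a polylogarithmic lower bound on $p$. The main step shows that the bias left by a consistent pilot fit, however slowly it converges, is one analytic function of the loading, shared by all genes. This function can be learned from the null genes. We require the loading of the tested gene to be typical of the others. Without such a condition, no estimator converges at any polynomial rate.
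\end{abstract}

\section{Introduction}

A differential expression study asks, for each of thousands of genes, whether expression depends on a condition such as disease status or a perturbation. Batch, cell state and other unrecorded variables are often associated with the condition, and they shift the null distribution of the test statistics. In linear models the remedy is well understood. The confounders act through the column space of a loading matrix $\Gamma$, which can be estimated and removed \citep{leek2008,wang2017,bing2023}.

For counts, \citet{du2023} study a generalized linear model with natural parameters $XB^\top+Z\Gamma^\top$ and no model for the relation between the covariates $X$ and the confounders $Z$. They estimate $Z$ by joint maximum likelihood, keep the sparse matrix $B$ orthogonal to the estimated loadings, and debias. They argue that outside the linear case there is no way around estimating $Z$. Their natural parameters are bounded, so each sample carries of order $p$ reads, and their normal limit requires $n$ to be at most about $p^{3/2}$.

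Later work has widened the theory. \citet{ouyang2024,ouyang2026} treat denser effects and many covariates. \citet{lee2025} avoid computing the factors by assuming that many covariates load on them, and obtain intervals for an approximation to $B$. In factor models without covariates, \citet{huang2026} obtain efficient inference from polylogarithmically many observed entries per row. \citet{cui2026} show that an unspecified latent distribution leaves an ambiguity of at most $\exp\{-c(\log p)^2\}$ in the parameters of $p$ binary responses. In panel models, \citet{bonhomme2024} remove the incidental parameter bias to any fixed order. In all of these results, the information about each unit's latent variable tends to infinity. Conditioning on a sufficient statistic, as in \citet{ma2010}, does not need this. For counts with rationally independent loadings, however, that statistic determines the whole response vector.

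This paper asks what can be done when the information per unit stays bounded. The question arises when a sequencing budget is spread over many shallow cells \citep{heimberg2016,zhang2020}. We take the extreme case in which the expected library size is constant. A positive fraction of the cells then has no reads at all.

We show that valid and efficient inference remains possible (Theorems~\ref{thm:main} and~\ref{thm:lower}). The optimal variance is that of a Poisson regression in which the confounder is replaced by a posterior mean. At depth $L$, it exceeds the variance with observed confounders by a factor $1+O(1/L)$. Neither the confounders nor the loadings need a density. We do need an overlap condition, saying that the tested gene's loading could have been that of another gene. Theorem~\ref{thm:overlap} shows that it cannot be dropped. To our knowledge, these are the first confidence intervals for direct effects in this model at bounded depth with an unspecified confounder distribution.

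The procedure has three main steps. We first fit a pilot model by nonparametric maximum likelihood \citep{kiefer1956}. We next estimate each gene's loading from the reads that share a cell with its reads, in the spirit of Palm likelihood \citep{tanaka2008}. Finally, we regress gene-level contrasts on polynomials in the estimated loadings. The last step builds on the robust linear regression of \citet{wang2017} and resembles smooth normalization of microarrays \citep{yang2002}. What is new is that the bias is exactly a common analytic function of the loading, and that this function has a vanishing slope. The first property lets us learn the bias to better than the standard error. The second makes errors in the estimated loadings harmless. As a result, the pilot needs no rate of convergence. We restore full efficiency by cross-fitting \citep{chernozhukov2018}.

\paragraph{Organization and Notation.}
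Section~\ref{sec:model} gives the model, Section~\ref{sec:est} the estimator, and Section~\ref{sec:inf} the main results. All proofs are in the appendix. We write $\|\cdot\|$ for Euclidean and operator norms, $(a,b)$ for a stacked column vector, and $e_k$ for the $k$th unit vector, with $e_0=0$. For a count vector, $|y|$ is the sum of its entries. The positive constants $c',C'$ may change from line to line and do not depend on $n$ or $p$. Throughout,
\[
\eps=\sqrt{p/n},\qquad m_n=\lfloor\log^2n\rfloor .
\]

\section{Modeling shallow counts}\label{sec:model}

\subsection{Poisson model with hidden confounders}

Cell $i\in\{1,\dots,n\}$ has a nonrandom covariate $x_i$ in a finite set $\cX$ that spans $\RR^d$. The cells with $x_i=x$ form a \emph{group} of size $n_x$. The confounders $z_i\in\RR^r$ are independent, with unknown laws $z_i\sim\mu_{x_i}$. No relation among the laws $\mu_x$ is assumed. Given the confounders, the counts are independent, and
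\begin{equation}\label{eq:model}
y_{ik}\sim\mathrm{Poisson}\Big\{\frac Lp\exp(b_k^\top x_i+\gamma_k^\top z_i)\Big\},\qquad k=0,1,\dots,p .
\end{equation}
We write $\vt_k=(b_k,\gamma_k)$. Gene $0$ is the \emph{target}, and its first coefficient $b_{01}$ is the effect of interest. The other genes are \emph{references}, with counts $y_i=(y_{i1},\dots,y_{ip})$. Each gene can be made the target in turn.

The expected library size is of order $L$. The Poisson model of \citet{du2023} has $L=p$. Here $L>0$ is fixed, so each gene has of order $\eps^{-2}$ reads in the whole sample.

\subsection{The companions of a read}

In this subsection the coefficients are held fixed. Let $\psi_x(u)=\log\int e^{u^\top z}d\mu_x(z)$. Let $P_{x,u}$ be the law of $(z,y)$ when $z$ has the tilted law $e^{u^\top z-\psi_x(u)}d\mu_x(z)$ and the reference counts $y$ follow \eqref{eq:model}. We write $P_{x,u}(y)$ for the mass function of $y$.

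A Poisson variable $Y$ with mean $\lambda$ satisfies $\EE[Yg(Y-1)]=\lambda\EE g(Y)$ \citep{chen1975}. Conditioning on $z_i$ therefore gives, for bounded $g$ and $x_i=x$,
\begin{equation}\label{eq:palm}
\EE[y_{ik}\,g(y_i-e_k)]=\frac Lp\,e^{b_k^\top x+\psi_x(\gamma_k)}\,\EE_{x,\gamma_k}[g(y)],\qquad 0\le k\le p .
\end{equation}
For $k=0$ this is just conditional independence. Thus the \emph{companions} $y_i-e_k$ of a read of gene $k$ have law $P_{x,\gamma_k}$. This law depends on the gene only through its loading.

Define the posterior mean of the confounder and its moments by
\[
\bar z_x(y;u)=\EE_{x,u}[z\mid y],\qquad J_x(u)=\Cov_{x,u}(\bar z_x),\qquad V_x(u)=\EE_{x,u}[(1,\bar z_x)(1,\bar z_x)^\top].
\]
The efficient variance will be
\begin{equation}\label{eq:info}
\sigma^2=e_1^\top\cI^{-1}e_1,\qquad \cI=\sum_{i=1}^n\EE[y_{i0}\tau_i\tau_i^\top],\qquad \tau_i=\big(x_i,\bar z_{x_i}(y_i;\gamma_0)\big).
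\end{equation}
Let $D$ be the injective linear map $(b,\gamma)\mapsto(b^\top x,\gamma)_{x\in\cX}$, and let $N_x$ be the expected number of target reads in group $x$. By \eqref{eq:palm},
\begin{equation}\label{eq:info2}
\cI=D^\top\diag\{N_xV_x(\gamma_0)\}_{x\in\cX}\,D .
\end{equation}

\section{Estimation}\label{sec:est}

We treat $\cX$, $r$, $L$ and a constant $C>1$ as fixed and known. Everything else may change with $n$.

\begin{assumption}[Covariates and confounders]\label{as:z}
For every $x\in\cX$, we have $n_x\ge n/C$, the law $\mu_x$ is supported in $\{\|z\|\le C\}$, and its covariance is at least $C^{-1}I$.
\end{assumption}

\begin{assumption}[Coefficients]\label{as:b}
The vectors $\vt_0,\dots,\vt_p$ are independent of each other and of the confounders, and $\|\vt_k\|\le C$. The average $\pi$ of the laws of $\gamma_1,\dots,\gamma_p$ satisfies $\int\gamma\gamma^\top d\pi\succeq C^{-1}I$. The number $s$ of references with $b_{k1}\ne0$ satisfies $\EE s=o(p)$.
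\end{assumption}

\begin{assumption}[Dimensions]\label{as:n}
As $n\to\infty$, we have $n/p\to\infty$ and $p\ge(\log n)^{4r+2}$.
\end{assumption}

\begin{assumption}[Overlap]\label{as:o}
For every Borel set $E$, $\PP(\gamma_0\in E)\le C\pi(E)$.
\end{assumption}

The first two assumptions are versions of the usual boundedness, pervasiveness and sparsity conditions. The coefficients may be nonrandom, and $b_k$ may depend on $\gamma_k$. Only the tested column of $B$ is sparse, and its support is unknown. The effect $b_{01}$ need not be small. If $n/p$ stayed bounded, the target would have boundedly many reads and no estimator would be consistent.

\begin{remark}[Overlap]
Assumption~\ref{as:o} holds whenever the loadings are identically distributed. Their law may be discrete or singular. For example, an unknown cell size factor is a confounder whose loading is the same for all genes, and a pathway is one whose loading is often zero.
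\end{remark}

Let $\cK=[-2C,2C]^r$, and put $\|Q\|_{1}=\sup_{\cK}\|Q\|+\sup_{\cK}\|\nabla Q\|$ for a smooth map $Q$. Let $\cP$ be the orthogonal projection onto the orthogonal complement of $\{D\vt:e_1^\top\vt=0\}$. Fix a group $x_*$, and let $\rho(t)=1-\exp(-\|t\|^2/2)$.

\begin{algo}\label{alg}
Divide every group as evenly as possible among three folds $\cD_1,\cD_2,\cD_3$.
\begin{enumerate}
\item \textbf{Pilot fit.} Maximize the marginal likelihood of $(y_i)_{i\in\cD_1}$ over laws $\tilde\mu_x$ on $\{\|z\|\le C\}$ and coefficients $\|\tilde\vt_k\|\le C$ with $\tilde b_{k1}=0$, $1\le k\le p$. A tilde marks quantities computed under this fit.

\item \textbf{Gene-level fits.} For $\cD\in\{\cD_2,\cD_3\}$, let $\cD_x$ be its cells in group $x$. For $0\le k\le p$, put $\hat\nu_{kx}=\sum_{i\in\cD_x}y_{ik}$ and
\[
\hat\gamma_{kx}\in\operatorname*{argmax}_{u\in\cK}\sum_{i\in\cD_x}y_{ik}\log\tilde P_{x,u}(y_i-e_k),\qquad
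\hat a_{kx}=\log\frac{p\,\hat\nu_{kx}}{L|\cD_x|}-\tilde\psi_x(\hat\gamma_{kx}).
\]
Stack them as $T_k(\cD)=(\hat a_{kx},\hat\gamma_{kx})_{x\in\cX}$. Let $T_k=T_k(\cD_3)$, and let $U_k$ be $\hat\gamma_{kx_*}$ computed on $\cD_2$.

\item \textbf{Bias correction.} Among vector polynomials $Q$ of degree at most $m_n$, let $\hat Q$ minimize
\begin{equation}\label{eq:reg}
\frac1p\sum_{k=1}^p\rho\Big(\frac{\cP T_k-Q(U_k)}{\eps}\Big)+\|Q\|_1 .
\end{equation}

\item \textbf{Weighting.} On $\cD_3$, put $\hat W=\diag\{\hat\nu_{0x}\tilde V_x(\hat\gamma_{0x})\}_{x\in\cX}$ and $\hat\cI=D^\top\hat WD$. Compute
\[
\hat b^{(1)}=e_1^\top\hat\cI^{-1}D^\top\hat W\{\cP T_0-\hat Q(U_0)\},\qquad \hat v^{(1)}=e_1^\top\hat\cI^{-1}e_1 .
\]
\end{enumerate}
Repeat with the two other cyclic orderings of the folds. Return $\hat b_{01}=\frac13\sum_{l=1}^3\hat b^{(l)}$ and $\hat\sigma^2=\frac19\sum_{l=1}^3\hat v^{(l)}$. Undefined quantities are set to zero.
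\end{algo}

The pilot and $\hat Q$ do not use the target's counts.

\subsection{Estimation of the latent structure}

Let $\pi_p$ be the empirical law of $\gamma_1,\dots,\gamma_p$. Let $\mathcal V_n$ be the class of sets $\{\gamma:w(\gamma)>0\}$, where $w$ is a polynomial of degree at most $2m_n^2$. Define
\[
\Delta_n=\max_x\sum_y|\tilde P_{x,0}(y)-P_{x,0}(y)|+\frac sp+\sup_{E\in\mathcal V_n}|\pi_p(E)-\pi(E)| .
\]
For an invertible matrix $A$ and a matrix $H$ with $He_1=0$, the substitution
\begin{equation}\label{eq:change}
z\mapsto Az+Hx,\qquad \gamma\mapsto A^{-\top}\gamma,\qquad b\mapsto b-H^\top A^{-\top}\gamma
\end{equation}
leaves unchanged the law of the counts, the effects $b_{k1}$, the class $\mathcal V_n$, the variance $\sigma^2$ and the variables $e_1^\top\cI^{-1}\tau_i$.

\begin{proposition}[Consistency of the pilot]\label{prop:pilot}
Under Assumptions~\ref{as:z}--\ref{as:n}, $\Delta_n\to0$ in probability. Consider any sequence of realizations of the reference coefficients and the pilot along which $\Delta_n\to0$. It has a subsequence along which, after one fixed substitution \eqref{eq:change} in the true model,
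\begin{equation}\label{eq:aligned}
\frac1p\sum_{k=1}^p\|\tilde\vt_k-\vt_k\|\to0,
\end{equation}
the empirical law of the $\vt_k$ converges, and $\mu_x$ and $\tilde\mu_x$ have a common weak limit for each $x$.
\end{proposition}

We call such a subsequence, written in the new coordinates, \emph{aligned}. To show that an event has vanishing probability, it suffices to show that its conditional probability vanishes along every aligned sequence. Indeed, choose $\delta_n\to0$ with $\PP(\Delta_n>\delta_n)\to0$. If the conditional probability did not vanish uniformly on $\{\Delta_n\le\delta_n\}$, Proposition~\ref{prop:pilot} would supply an aligned sequence along which it stays away from zero.

\subsection{Estimation of gene-level coefficients}

Proposition~\ref{prop:pilot} gives no rate, so the bias of $T_k$ may be far larger than its standard error. The next result describes this bias. Call gene $k$ \emph{regular} if $\|\gamma_k\|\le3C/2$ in the new coordinates. By \eqref{eq:aligned}, all but $o(p)$ references are regular.

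\begin{proposition}[A common bias function]\label{prop:bias}
Along an aligned sequence, there are maps $\beta_n$ that are holomorphic on a fixed complex neighborhood of $2\cK$, real at real points, and uniformly convergent to zero there, such that for $\cD\in\{\cD_2,\cD_3\}$,
\begin{equation}\label{eq:expansion}
T_k(\cD)=D\vt_k+\beta_n(\gamma_k)+\xi_k+\op(\eps).
\end{equation}
The maps $\beta_n$ do not depend on $\vt_0$. The expansion holds conditionally on the pilot and all coefficients, uniformly over regular $k\in\{0,\dots,p\}$ and over $\vt_0$. With $\nu_{kx}=\EE\hat\nu_{kx}$, the blocks of $\xi_k$ are
\[
\xi_{kx}=\{\nu_{kx}V_x(\gamma_k)\}^{-1}\sum_{i\in\cD_x}(\zeta_{ik}-\EE\zeta_{ik}),\qquad \zeta_{ik}=y_{ik}\big(1,\bar z_x(y_i-e_k;\gamma_k)\big).
\]
\end{proposition}

The bias does not involve $b_k$. It is therefore the same for a null reference and for a strongly affected target with the same loading.

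\section{Inference}\label{sec:inf}

\subsection{Polynomial bias correction}

For a null gene $\cP D\vt_k=0$, so $\cP T_k$ is a noisy evaluation of $\cP\beta_n$ at $\gamma_k$. The regression \eqref{eq:reg} recovers this function at most loadings, and overlap transfers the result to the target.

\begin{theorem}[Asymptotic normality]\label{thm:main}
Under Assumptions~\ref{as:z}--\ref{as:o},
\[
\hat b_{01}-b_{01}=e_1^\top\cI^{-1}\sum_{i=1}^n\{y_{i0}\tau_i-\EE(y_{i0}\tau_i)\}+\op(\eps),
\]
where the expectations are conditional on the coefficients. Moreover, $c'\eps\le\sigma\le C'\eps$ with probability tending to one, $\hat\sigma/\sigma\to1$ in probability, and
\[
\frac{\hat b_{01}-b_{01}}{\hat\sigma}\xrightarrow{d}\cN(0,1).
\]
\end{theorem}

Since the model may change with $n$, the convergence is uniform over the assumed class, for any given bound $\EE s\le s_n=o(p)$.

\subsection{Efficiency and the price of depth}

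\begin{theorem}[Efficiency bound]\label{thm:lower}
Suppose that Assumptions~\ref{as:z}--\ref{as:n} hold and that $\vt_0$ has a fixed Lebesgue density. Let $\check b$ be any estimator, possibly using the true $\mu_x$ and $\vt_1,\dots,\vt_p$. Then, for every $t>0$,
\[
\limsup_{n\to\infty}\PP(|\check b-b_{01}|\le t\sigma)\le\PP(|\cN(0,1)|\le t).
\]
\end{theorem}

Both theorems apply when the reference loadings are independent copies of such a $\gamma_0$. Knowing the confounder distribution and all other genes is then worth nothing to first order. The density matters for the bound: if the loadings took only a few values, the target could borrow its loading from other genes.

Let $\sigma_{\rm or}^2$ be the variance in \eqref{eq:info} with $\tau_i$ replaced by $(x_i,z_i)$. It is the asymptotic variance of Poisson regression with observed confounders.

\begin{proposition}[The price of depth]\label{prop:depth}
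Suppose that Assumption~\ref{as:z} holds, $\|\vt_k\|\le C$, and $\int\gamma\gamma^\top d\pi_p\succeq(2C)^{-1}I$. For a constant $K$ depending only on $\cX$, $r$ and $C$,
\[
1-K/L\le\sigma_{\rm or}^2/\sigma^2\le1,\qquad J_x(\gamma_0)\preceq KL\,I .
\]
Consider a case--control design $\cX=\{(0,1),(1,1)\}$, with groups labeled by their first coordinate. With $\delta=\nabla\psi_1(\gamma_0)-\nabla\psi_0(\gamma_0)$,
\begin{equation}\label{eq:ancova}
\sigma^2=\frac1{N_0}+\frac1{N_1}+\delta^\top\{N_0J_0(\gamma_0)+N_1J_1(\gamma_0)\}^{-1}\delta .
\end{equation}
\end{proposition}

The first two terms of \eqref{eq:ancova} are the variance of an unadjusted log fold change. The third is the cost of adjusting for the imbalance $\delta$. It involves only the part of the confounder's covariance that the companions explain, much as in analysis of covariance with a fallible covariate \citep{lord1960}. For a fixed budget $nL$, deeper cells can thus reduce the variance by at most a fraction $K/L$. On the other hand, $\sigma^2\ge c'\|\delta\|^2p/(nL^2)$ with $c'$ free of $L$. Under confounding, constant depth is therefore also necessary to match the order $p/(nL)$ of $\sigma_{\rm or}^2$.

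\subsection{Simultaneous inference and other count distributions}

\begin{corollary}[Overall Type-I error]\label{cor:simul}
Suppose that Assumptions~\ref{as:z}--\ref{as:o} hold with each gene as the target. Let $(\hat b_{j1},\hat\sigma_j)$ be the output for gene $j$, let $\cN_p=\{j:b_{j1}=0\}$, and let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile. Then
\[
\frac1{|\cN_p|}\sum_{j\in\cN_p}1\{|\hat b_{j1}|>z_{\alpha/2}\hat\sigma_j\}\to\alpha\quad\text{in probability}.
\]
\end{corollary}

\begin{corollary}[Non-Poisson counts]\label{cor:nb}
Let $\lambda_{ik}$ be the mean in \eqref{eq:model}. Suppose that we observe conditionally independent counts $y'_{ik}$ instead, whose conditional laws depend only on $(k,x_i,z_i,\vt_k)$ and satisfy, uniformly,
\[
\PP(y'_{ik}=1\mid z_i)=\lambda_{ik}+O(p^{-2}),\qquad \EE[y'_{ik}1\{y'_{ik}\ge2\}\mid z_i]=O(p^{-2}).
\]
If Assumptions~\ref{as:z}--\ref{as:o} hold and $n=o(p^3)$, then Algorithm~\ref{alg} still gives $\hat\sigma/\sigma\to1$ in probability and $(\hat b_{01}-b_{01})/\hat\sigma\xrightarrow{d}\cN(0,1)$.
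\end{corollary}

This covers Bernoulli responses with odds $\lambda_{ik}$. It also covers negative binomial counts with mean $\lambda_{ik}$ and unknown, bounded, gene-specific dispersions.

\subsection{Genes without overlap}

When cells are deep, each $z_i$ can be estimated, and the target's loading need not resemble the others. At bounded depth this changes.

\begin{theorem}[Overlap cannot be dropped]\label{thm:overlap}
Take the case--control design with equal groups and $r=1$, and let $p\ge n^c$ for some $c\in(0,1)$. For $C$ large enough, there are two sequences of models with nonrandom coefficients that satisfy Assumptions~\ref{as:z} and~\ref{as:b}, have $s=0$ and the same loadings, and have
\[
b_{01}=0\qquad\text{and}\qquad b_{01}\ge\exp\Big(-\frac{C'\log n}{\log\log n}\Big),
\]
respectively, while the total variation distance between the laws of the data tends to zero.
\end{theorem}

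Hence no estimator attains a rate $n^{-a}$, $a>0$, uniformly under Assumptions~\ref{as:z}--\ref{as:n}. This remains so if all loadings are known and all references are known to be null.

\section{Discussion}

Adjusting for a confounder in count data does not require estimating it. At any fixed depth, genes with similar loadings calibrate one another, and the direct effect can be estimated as precisely as if the entire latent structure were known. In place of deep cells, one needs overlap among the genes.

Several questions remain. The covariates here take finitely many values, the confounders are bounded, and $r$ is known. Algorithm~\ref{alg} uses global optimizers of nonconvex criteria, and we make no claim about its running time or finite-sample behavior. The proofs use the pilot only through its constraints and the fact that $\Delta_n\to0$, so a cheaper consistent fit could replace it. Finally, we have not proved family-wise error or false discovery rate control. Theorem~\ref{thm:overlap} suggests that such a result will need a rule for setting aside genes with isolated loadings.

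\appendix
\section*{Appendix}

Appendices~\ref{app:pilot} and~\ref{app:bias} treat the two estimation steps. Appendix~\ref{app:main} proves Theorem~\ref{thm:main} and its corollaries. Appendix~\ref{app:lower} proves the lower bounds and Proposition~\ref{prop:depth}.

\section{Proof of Proposition~\ref{prop:pilot}}\label{app:pilot}

\paragraph{Part (1) Convergence of $\Delta_n$.}
Markov's inequality gives $s/p\to0$. The class $\mathcal V_n$ has Vapnik--Chervonenkis dimension $O(m_n^{2r})=o(p)$. The last term of $\Delta_n$ therefore vanishes by the Vapnik--Chervonenkis inequality, whose symmetrization proof applies to independent variables with different laws.

For the first term, condition on coefficients with $s/p\to0$ and write $P_x=P_{x,0}$. We use a bracketing argument as in \citet{wong1995}. Fix $\eta\in(0,1)$. Rounding the coefficients and $z$ to a grid of mesh $\eta$ changes the log probability of $y$ given $z$ by at most $C'\eta(1+|y|)$. Rounding the $O(\eta^{-r})$ resulting masses of a mixing law up to multiples of $\eta^{r+1}$ adds mass $O(\eta)$. So there are at most $e^{C_\eta p}$ arrays $(G_x)_{x\in\cX}$ with $\sum_yG_x(y)\le1+C'\eta$, such that every candidate $(P'_x)$ in Step 1 satisfies $P'_x\le G_x$ for one of them. For that array,
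\[
\sum_y\sqrt{G_xP_x}\le\sum_y\sqrt{P'_xP_x}+\sqrt{C'\eta}.
\]
Fix $t>0$, and call a candidate distant if $\sum_y\sqrt{P'_xP_x}\le1-t$ for some $x$. Its array then satisfies
\[
\EE\prod_{i\in\cD_1}\{G_{x_i}(y_i)/P_{x_i}(y_i)\}^{1/2}\le\exp\{n(C'\sqrt\eta-c't)\}.
\]
Choose $\eta$ with $C'\sqrt\eta\le c't/2$. Since $p=o(n)$, Markov's inequality and a union bound show that, with probability tending to one, every distant candidate has log likelihood ratio at most $-c'tn/2$ against the truth.

Now set every $b_{k1}$ in the true model to zero. This gives a candidate whose log likelihood ratio is at least
\[
-C'\sum_{i\in\cD_1}\ \sum_{k\ge1:\,b_{k1}\ne0}(y_{ik}+1/p)=-\op(n).
\]
So the pilot is not distant, with probability tending to one. As $t$ is arbitrary, it converges in Hellinger distance, and hence in total variation. The same holds for any candidate within $\op(n)$ of the maximal log likelihood.

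\paragraph{Part (2) The limit models agree.}
Take realizations with $\Delta_n\to0$. Give gene $k$ the mark $\kappa_k=(\vt_k,\tilde\vt_k)$. By compactness, pass to a subsequence along which the empirical law of the marks tends to some $\Pi$, $\mu_x\to\mu_x^\infty$, and $\tilde\mu_x\to\tilde\mu_x^\infty$. On the support of $\Pi$, both $b$ and $\tilde b$ have first coordinate zero. Since $\mathcal V_n$ contains the sets $\{(v^\top\gamma)^2>t\}$, we also have $\int\gamma\gamma^\top d\Pi\succeq C^{-1}I$.

Fix $x$, and let $z\sim\mu_x^\infty$ and $\tilde z\sim\tilde\mu_x^\infty$. For a mark $\kappa=(b,\gamma,\tilde b,\tilde\gamma)$, put $\theta_\kappa=b^\top x+\gamma^\top z$ and $\tilde\theta_\kappa=\tilde b^\top x+\tilde\gamma^\top\tilde z$. Let $g$ be continuous with values in $[0,1]$. The means of $\prod_k\{1-g(\kappa_k)\}^{y_k}$ under the truth and the pilot differ by at most $\Delta_n$. In the limit,
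\[
\EE\exp\Big(-L\int g\,e^{\theta_\kappa}d\Pi\Big)=\EE\exp\Big(-L\int g\,e^{\tilde\theta_\kappa}d\Pi\Big).
\]
Take $g=t_1g_1+\dots+t_mg_m$ with continuous $g_l\ge0$ and small $t_l\ge0$, and compare the coefficients of $t_1\cdots t_m$. By continuity, $(e^{\theta_\kappa})$ and $(e^{\tilde\theta_\kappa})$ have the same mixed moments for all marks in the support of $\Pi$. These variables are bounded, so the two processes have the same finite-dimensional laws.

\paragraph{Part (3) Alignment.}
Choose $r$ marks in the support with linearly independent $\gamma$. Collect their components as the rows of $B_*,\Gamma_*,\tilde B_*,\tilde\Gamma_*$. The vectors $B_*x+\Gamma_*z$ and $\tilde B_*x+\tilde\Gamma_*\tilde z$ have the same law, with nonsingular covariance. So $\tilde\Gamma_*$ is invertible, and $\tilde z$ has the law of $Az+Hx$, where
\[
A=\tilde\Gamma_*^{-1}\Gamma_*,\qquad H=\tilde\Gamma_*^{-1}(B_*-\tilde B_*).
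\]
Note that $He_1=0$. For any further mark in the support, $\tilde\theta_\kappa$ is an affine function of the $r$ chosen coordinates. By Part (2), the same relation holds for $\theta_\kappa$. That is,
\[
b^\top x+\gamma^\top z=\tilde b^\top x+\tilde\gamma^\top(Az+Hx)\quad\text{almost surely, for every }x .
\]
Hence $\gamma=A^\top\tilde\gamma$ and $b=\tilde b+H^\top\tilde\gamma$. After the substitution \eqref{eq:change}, $\vt=\tilde\vt$ on the support of $\Pi$ and $\mu_x^\infty=\tilde\mu_x^\infty$. This gives \eqref{eq:aligned}. \qed

\section{Estimation of gene-level coefficients}\label{app:bias}

\subsection{Preparatory definitions}

Fix a group $x$ and drop it from the notation. Put $S=\sum_{k\ge1}y_k\gamma_k$ and $\Lambda_n(z)=(L/p)\sum_{k\ge1}e^{b_k^\top x+\gamma_k^\top z}$. Then $\log\{P_u(y)/P_0(y)\}=\ell_n(u;S)$, where
\begin{equation}\label{eq:ell}
\ell_n(u;t)=\log\frac{\int e^{(u+t)^\top z-\Lambda_n(z)}d\mu(z)}{\int e^{t^\top z-\Lambda_n(z)}d\mu(z)}-\psi(u).
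\end{equation}
Its gradient in $u$ at $t=S$ is $\bar z(y;u)-\nabla\psi(u)$. Define $\tilde S$ and $\tilde\ell_n$ in the same way from the pilot.

Both terms in \eqref{eq:ell} are logarithms of averages of $e^{u^\top z}$. If $\|z\|\le C'$ and $\|\operatorname{Im}u\|<1/C'$, the real part of $e^{u^\top z}$ is at least $\cos(1)e^{-C'\|u\|}$. So $\ell_n$, $\tilde\ell_n$, $\psi$ and $\tilde\psi$ are holomorphic in $u$ on a fixed strip. They and their derivatives are bounded on its compact subsets, uniformly in $n$ and $t$. Their limits are described in Lemma~\ref{lem:limit}.

\subsection{Proof of Proposition~\ref{prop:bias}}

\paragraph{Part (1) The population criterion.}
Along an aligned sequence, Lemma~\ref{lem:limit} applies to the truth and to the pilot, with the same limit. Also $\EE\|\tilde S-S\|\to0$ under the truth, by \eqref{eq:aligned}. Define
\[
M_n(u,\gamma)=\EE_\gamma\tilde\ell_n(u;\tilde S)=\int e^{\gamma^\top z-\psi(\gamma)}\,\EE[\tilde\ell_n(u;\tilde S)\mid z]\,d\mu(z).
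\]
These functions are holomorphic and locally uniformly bounded on a fixed strip in $(u,\gamma)$. At real points they converge to $M(u,\gamma)=\int\ell(u;t)\,dP_\gamma^\infty(t)$. By Vitali's theorem, they converge locally uniformly on the strip, with all derivatives.

At real points, $M(\gamma,\gamma)-M(u,\gamma)$ is the Kullback--Leibler divergence $\mathrm{KL}(P^\infty_\gamma\,\|\,P^\infty_u)$. By Lemma~\ref{lem:limit}, $M(\cdot,\gamma)$ has the unique maximizer $\gamma$, with nonsingular Hessian $-J^\infty(\gamma)$. The identity $\nabla_uM(\gamma,\gamma)=0$ and the invertibility of this Hessian extend to a small complex neighborhood of $2\cK$. For $\gamma$ in that neighborhood and large $n$, the map
\[
u\mapsto u+J^\infty(\gamma)^{-1}\nabla_uM_n(u,\gamma)
\]
is thus a contraction of a ball of fixed small radius about $\gamma$. Its fixed point $f_n(\gamma)$ is holomorphic in $\gamma$, is real at real points, and tends to $\gamma$ uniformly. Define the block of $\beta_n$ for this group by
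\[
\big(\psi(\gamma)-\tilde\psi(f_n(\gamma)),\ f_n(\gamma)-\gamma\big).
\]
It has the properties claimed.

\paragraph{Part (2) Linearization.}
Write $\nu=\nu_{kx}\asymp\eps^{-2}$ and $\GG_kg=\nu^{-1}\sum_{i\in\cD_x}y_{ik}g(y_i-e_k)$. By \eqref{eq:palm} and $\EE[y_{ik}(y_{ik}-1)]=O(p^{-2})$,
\begin{equation}\label{eq:var}
\EE\,\GG_kg=\EE_{\gamma_k}g,\qquad \Var(\GG_kg)\le C'\eps^2\big(\EE_{\gamma_k}g^2+p^{-1}\sup g^2\big).
\end{equation}
The estimate $\hat\gamma=\hat\gamma_{kx}$ maximizes $\GG_k\tilde\ell_n(u;\tilde S)$ over $\cK$. This criterion and its Hessian are Lipschitz in $u$ with constant $C'\GG_k1$. By \eqref{eq:var} and a finite net, they differ from $M(u,\gamma_k)$ and its Hessian by $\op(1)$, uniformly on $\cK$. By compactness, the maximum of $M(\cdot,\gamma)$ is well separated uniformly over $\|\gamma\|\le3C/2$. Hence $\hat\gamma-\gamma_k=\op(1)$, and $\hat\gamma$ is interior with probability tending to one.

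Let $g_n(y)=\nabla_u\tilde\ell_n(f_n(\gamma_k);\tilde S)$. By the definition of $f_n$, it has mean exactly zero under $P_{\gamma_k}$, so $\GG_kg_n=\Op(\eps)$. Expanding the first-order condition about $f_n(\gamma_k)$ gives
\[
\hat\gamma-f_n(\gamma_k)=J(\gamma_k)^{-1}\GG_kg_n+\op(\eps).
\]
Put $m=\nabla\psi(\gamma_k)$ and $\bar z=\bar z(y;\gamma_k)$. The true score $\bar z-m$ also has mean zero under $P_{\gamma_k}$. Its difference from $g_n$ is bounded and tends to zero in probability, because $S$ is tight, $\tilde S-S\to0$, and $\ell_n,\tilde\ell_n$ have the same limit. So \eqref{eq:var} yields
\begin{equation}\label{eq:lin1}
\hat\gamma-f_n(\gamma_k)=J(\gamma_k)^{-1}\GG_k(\bar z-m)+\op(\eps).
\end{equation}
Next, $\hat a_{kx}=b_k^\top x+\psi(\gamma_k)+\log\GG_k1-\tilde\psi(\hat\gamma)$. Therefore
\begin{equation}\label{eq:lin2}
\hat a_{kx}=b_k^\top x+\psi(\gamma_k)-\tilde\psi(f_n(\gamma_k))+(\GG_k1-1)-m^\top\{\hat\gamma-f_n(\gamma_k)\}+\op(\eps).
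\end{equation}
Since
\[
V(\gamma_k)=\begin{pmatrix}1&m^\top\\ m&J(\gamma_k)+mm^\top\end{pmatrix},
\]
the linear terms of \eqref{eq:lin2} and \eqref{eq:lin1} stack to $V(\gamma_k)^{-1}\{\GG_k(1,\bar z)-(1,m)\}=\xi_{kx}$. Every bound used is uniform over regular genes. \qed

\subsection{Technical lemma}

\begin{lemma}[Limit experiment]\label{lem:limit}
Consider a sequence of models with nonrandom coefficients, in which coefficients and confounders are uniformly bounded. Suppose that the empirical law of $\vt_1,\dots,\vt_p$ tends to $\Pi$ with $\int\gamma\gamma^\top d\Pi\succ0$, and that $\mu\to\mu^\infty$ with nonsingular covariance.
\begin{enumerate}
\item[(a)] The functions $\ell_n$, $J$ and $V$ converge locally uniformly to continuous limits $\ell$, $J^\infty$ and $V^\infty$. The law of $S$ under $P_u$ tends weakly to a law $P_u^\infty$, and $dP_u^\infty/dP_0^\infty=e^{\ell(u;\cdot)}$. All limits depend only on $\Pi$ and $\mu^\infty$.
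\item[(b)] The laws $P_u^\infty$, $u\in\RR^r$, are distinct. Their Fisher information is $J^\infty(u)$, and it is nonsingular.
\end{enumerate}
Consequently, the eigenvalues of $\eps^2\cI$ lie between two positive constants, uniformly over the models in Proposition~\ref{prop:depth}, for fixed $L$.
\end{lemma}

\begin{proof}
The functions $\Lambda_n$ converge locally uniformly to $\Lambda(z)=L\int e^{b^\top x+\gamma^\top z}d\Pi$. So $\ell_n$ and its gradient converge, locally uniformly in $(u,t)$, to the expression \eqref{eq:ell} formed with $\Lambda$ and $\mu^\infty$ and to its gradient. Given $z$, the characteristic function of $S$ converges, uniformly over bounded $z$, to
\[
v\mapsto\exp\Big\{L\int(e^{\mathrm iv^\top\gamma}-1)e^{b^\top x+\gamma^\top z}d\Pi\Big\}.
\]
This compound Poisson law has density $e^{t^\top z-\Lambda(z)+\Lambda(0)}$ with respect to its version at $z=0$. Mixing over $z$ and using that $\bar z$ is bounded proves (a).

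For (b), choose linearly independent $\gamma^{(1)},\dots,\gamma^{(r)}$ in the support of the limiting loading law. The support of $P_0^\infty$ contains all their combinations with nonnegative integer coefficients. Suppose that a finite signed measure $\omega$ with compact support satisfies
\[
\int e^{t^\top z-\Lambda(z)}d\omega(z)=0\quad\text{for $P_0^\infty$-almost every }t .
\]
By continuity, $e^{-\Lambda}\omega$ annihilates all polynomials in the functions $\exp(z^\top\gamma^{(l)})$. These functions separate points, so $\omega=0$ by the Stone--Weierstrass theorem.

If $P_u^\infty=P_{u'}^\infty$, apply this to the difference of the two tilts of $\mu^\infty$. It shows that $(u-u')^\top z$ is almost surely constant, so $u=u'$. The score of the family is the centered posterior mean, whose covariance is $J^\infty(u)$. If $v^\top J^\infty(u)v=0$, the posterior mean of $v^\top z$ is a constant $a$. Taking $d\omega=(v^\top z-a)e^{u^\top z}d\mu^\infty$ gives $v=0$.

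Thus $V^\infty(u)\succ0$. Every sequence of the models in the last claim has a subsequence to which (a) and (b) apply. That claim now follows from \eqref{eq:info2} and $N_x\asymp\eps^{-2}$.
\end{proof}

\section{Asymptotic normality of the corrected estimator}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

In Parts (1)--(4) we work conditionally along an aligned sequence. The vectors $\xi_k$ refer to $\cD_3$, and $f_n$ is the map of Appendix~\ref{app:bias} for the group $x_*$. Let $\mathcal R$ be the set of regular null references, so that $|\mathcal R|/p\to1$. By \eqref{eq:lin1},
\begin{equation}\label{eq:U}
U_k=f_n(\gamma_k)+\Op(\eps)\quad\text{uniformly over regular genes.}
\end{equation}

\paragraph{Part (1) A polynomial that represents the bias.}
The map $f_n$ tends to the identity on a complex neighborhood of $2\cK$. So it has a holomorphic inverse on a fixed complex neighborhood of $\cK$, on which $\cP\beta_n\circ f_n^{-1}\to0$ uniformly. A bounded holomorphic map on such a neighborhood has geometrically decaying Chebyshev coefficients. Truncation at degree $m_n$ therefore has error $O(e^{-c'm_n})$ in $\|\cdot\|_1$. For large $n$, we obtain polynomials $Q^*$ and $f^*$ of degree at most $m_n$ with
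\[
\|Q^*-\cP\beta_n\circ f_n^{-1}\|_1\le1/n,\qquad \|f^*-f_n\|_1\le1/n,\qquad \|Q^*\|_1\to0 .
\]
Since the slope of $Q^*$ vanishes, \eqref{eq:U} gives $Q^*(U_k)=\cP\beta_n(\gamma_k)+\op(\eps)$. With \eqref{eq:expansion}, this yields, uniformly over regular genes,
\begin{equation}\label{eq:star}
\cP T_k-Q^*(U_k)=\cP D\vt_k+\cP\xi_k+\op(\eps).
\end{equation}
For $k\in\mathcal R$ the first term on the right is zero. The loss $\rho$ is bounded and Lipschitz. Hence the average in \eqref{eq:reg} equals $F(Q)+\op(1)$ uniformly in $Q$, where
\[
F(Q)=\frac1p\sum_{k\in\mathcal R}\rho\Big(\frac{\cP\xi_k+(Q^*-Q)(U_k)}{\eps}\Big).
\]

\paragraph{Part (2) The regression is accurate at most references.}
Comparison with $Q=0$ shows that $\|\hat Q\|_1\le1$. Condition on $\cD_2$. This fixes the $U_k$ and does not affect the law of the $\xi_k$.

With probability tending to one, no cell has more than $\log n$ reference reads. We may therefore set $\zeta_{ik}=0$ in such cells, at a cost of $o(1)$ in probability and in the mean of $F(Q)$. Changing one cell then moves the vectors $\xi_k$ by at most $C'\eps^2\log n$ in total, and moves $F(Q)$ by at most $C'\eps\log n/p$. Since $n\eps^2=p$, McDiarmid's inequality gives
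\[
\PP\{|F(Q)-\EE F(Q)|>t\}\le2\exp(-c'pt^2/\log^2n).
\]
The polynomials with $\|Q\|_1\le1$ have a $1/n$-net of log cardinality $O(\log^{2r+1}n)$. As $\log^{2r+3}n=o(p)$, we get $F(Q)=\EE F(Q)+\op(1)$ uniformly over $\|Q\|_1\le1$.

The vector $\cP\xi_k/\eps$ is a centered sum of independent terms. Its covariance $\Sigma_k$ is bounded, and the third absolute moments of its terms sum to $O(\eps)$. By Lyapunov's theorem, uniformly in $k$ and $t$,
\[
\EE\rho(\cP\xi_k/\eps+t)=1-\det(I+\Sigma_k)^{-1/2}\exp\{-t^\top(I+\Sigma_k)^{-1}t/2\}+o(1).
\]
The Gaussian expression exceeds its value at $t=0$ by at least $c'\min(\|t\|^2,1)$. Put $R=\hat Q-Q^*$. Comparing the criterion \eqref{eq:reg} at $\hat Q$ and at $Q^*$ gives
\begin{equation}\label{eq:basic}
\frac{c'}p\sum_{k\in\mathcal R}\min\Big\{\frac{\|R(U_k)\|^2}{\eps^2},1\Big\}+\|\hat Q\|_1\le\|Q^*\|_1+\op(1)=\op(1).
\end{equation}
In particular, $\|R\|_1=\op(1)$.

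\paragraph{Part (3) Transfer to the target.}
By \eqref{eq:U} and $\|R\|_1=\op(1)$,
\begin{equation}\label{eq:slope}
R(U_k)=R(f^*(\gamma_k))+\op(\eps)\quad\text{uniformly over regular genes.}
\end{equation}
Fix $t>0$, and let $E_t=\{\gamma:\|R(f^*(\gamma))\|^2>t^2\eps^2\}$. By \eqref{eq:basic} and \eqref{eq:slope}, $\pi_p(E_t)=\op(1)$. The set $E_t$ belongs to $\mathcal V_n$, so $\pi(E_t)=\op(1)$. It is determined by the reference coefficients and reference counts, which are independent of $\gamma_0$. Assumption~\ref{as:o} therefore gives
\[
\PP(\gamma_0\in E_t)\le C\,\EE\pi(E_t)\to0 .
\]
The same argument with the set $\{\|\gamma\|^2>9C^2/4\}$ shows that the target is regular with probability tending to one. Now \eqref{eq:slope} gives $R(U_0)=\op(\eps)$, and \eqref{eq:star} gives
\begin{equation}\label{eq:target}
\cP T_0-\hat Q(U_0)=\cP D\vt_0+\cP\xi_0+\op(\eps).
\end{equation}

\paragraph{Part (4) Weighting.}
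Let $W=\diag\{\nu_{0x}V_x(\gamma_0)\}$. By Lemma~\ref{lem:limit} and Proposition~\ref{prop:bias}, $\eps^2(\hat W-W)=\op(1)$. By \eqref{eq:info2}, $\eps^2(\hat\cI-\cI/3)=\op(1)$. Hence $\hat v^{(1)}=3\sigma^2\{1+\op(1)\}$.

The vector $\hat w=\hat WD\hat\cI^{-1}e_1$ is $\Op(1)$ and satisfies $\hat w^\top D=e_1^\top$. In particular, $\cP\hat w=\hat w$. Multiplying \eqref{eq:target} by $\hat w^\top$ gives
\begin{align*}
\hat b^{(1)}-b_{01}&=3e_1^\top\cI^{-1}D^\top W\xi_0+\op(\eps)\\
&=3e_1^\top\cI^{-1}\sum_{i\in\cD_3}\{y_{i0}\tau_i-\EE(y_{i0}\tau_i)\}+\op(\eps).
\end{align*}

\paragraph{Part (5) Combining the folds.}
The conclusions for $\hat b^{(1)}$ and $\hat v^{(1)}$ are invariant under \eqref{eq:change}. By the argument after Proposition~\ref{prop:pilot}, they hold unconditionally. Averaging over the three orderings gives the stated expansion and $\hat\sigma/\sigma\to1$. Lemma~\ref{lem:limit} gives the bounds on $\sigma$.

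Given the coefficients, the sum in the expansion has covariance $\cI+O(n/p^2)$, and the third absolute moments of its terms sum to $O(\eps^{-2})$. Since $\cI\asymp\eps^{-2}I$, Lyapunov's theorem completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:simul}}

Let $\chi_j=1\{|\hat b_{j1}-b_{j1}|>z_{\alpha/2}\hat\sigma_j\}$, and take any sequences of indices $j\ne k$. Given the coefficients, $\EE[y_{ij}y_{ik}]$ and $\EE y_{ij}\,\EE y_{ik}$ are $O(p^{-2})$. So the two linear terms from Theorem~\ref{thm:main} have correlation $O(1/p)$. By the bivariate Lyapunov theorem, $\EE\chi_j\to\alpha$ and $\EE\chi_j\chi_k\to\alpha^2$. The sequences were arbitrary, so the convergence is uniform. Chebyshev's inequality shows that the average of all $\chi_j$ tends to $\alpha$. Removing the $\op(p)$ nonnull genes does not change the limit. \qed

\subsection{Proof of Corollary~\ref{cor:nb}}

Given the confounders and coefficients, couple each $y'_{ik}$ maximally with a Poisson count $y_{ik}$, independently across entries. Then $\EE[(1+y_{ik}+y'_{ik})1\{y_{ik}\ne y'_{ik}\}\mid z_i]=O(p^{-2})$. Let $\chi_i$ indicate that the two versions of cell $i$ differ. Summing over genes gives
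\[
\EE[(1+|y_i|+|y'_i|)\chi_i]=O(p^{-1}),\qquad \EE[(y_{ik}+y'_{ik})\chi_i]=O(p^{-2}).
\]
The log likelihood ratio of two pilot candidates at $y$ is at most $C'(1+|y|)$ in absolute value. By the first bound, the pilot computed from $y'$ maximizes the log likelihood of the Poisson data up to $\Op(n/p)$. So Proposition~\ref{prop:pilot} remains true.

By the second bound, $\GG_kg$ changes by $\Op(1/p)$, uniformly over $|g|\le1$. This is $\op(\eps)$ when $n=o(p^3)$. Hence Proposition~\ref{prop:bias} holds with the $\xi_k$ computed from the Poisson data. The coupling preserves the independence of the folds, and the independence of $\gamma_0$ from the reference data. The proof of Theorem~\ref{thm:main} now applies without change. \qed

\section{Lower bounds and the efficient variance}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

With probability tending to one, $\int\gamma\gamma^\top d\pi_p\succeq(2C)^{-1}I$. Condition on any sequence of such reference coefficients. By Lemma~\ref{lem:limit}, we may pass to a subsequence along which $\eps^2\cI$, as a function of $\vt_0=\vt$, converges locally uniformly to a continuous positive definite $\cI^\infty(\vt)$.

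\paragraph{Part (1) Local asymptotic normality.}
The law of the reference counts does not depend on $\vt=(b,\gamma)$. Up to a constant, cell $i$ contributes the log likelihood
\[
l_i(\vt)=\log\int\exp\Big\{y_{i0}(b^\top x_i+\gamma^\top z)-\frac Lpe^{b^\top x_i+\gamma^\top z}\Big\}\,P_{x_i,0}(dz\mid y_i).
\]
For $\vt$ in a compact set, its derivatives of order $m=1,2,3$ are bounded by $C'(y_{i0}^m+1/p)$. When $y_{i0}=1$, its gradient is $\tau_i+O(1/p)$. Also $\EE[y_{i0}^m1\{y_{i0}\ge2\}]=O(p^{-2})$ for each fixed $m$. So the Fisher information is $\cI+O(n/p^2)$.

Expand $\sum_il_i(\vt+\eps h)$ in $h$. The linear term is asymptotically normal by Lyapunov's theorem. The quadratic term differs from its mean by $\Op(\eps^2\sqrt{n/p})=\Op(\eps)$. The remainder is $\Op(\eps^3n/p)=\Op(\eps)$. The model is thus locally asymptotically normal at every $\vt$, with information $\cI^\infty(\vt)$.

\paragraph{Part (2) Averaging.}
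Let $q$ be the density of $\vt_0$, and put $a_n(\vt)=\PP_\vt\{|\check b-e_1^\top\vt|\le t\sigma(\vt)\}$. Let $h\sim\cN(0,\lambda I)$. Translation is continuous in $L^1$, so
\[
\int a_n(\vt)q(\vt)\,d\vt=\int\EE_h[a_n(\vt+\eps h)]\,q(\vt)\,d\vt+o(1).
\]
Fix $\vt$. Under local asymptotic normality, the posterior of $h$ approaches, in total variation, a Gaussian law with covariance $\{\cI^\infty(\vt)+\lambda^{-1}I\}^{-1}$ \citep[Chapter~6]{lecam2000}. Let $v_\lambda$ be the first diagonal entry of this matrix, so that $\sigma^2(\vt+\eps h)/\eps^2\to v_\infty$. Among intervals of a given length, the centered one has the largest Gaussian mass. Therefore
\[
\limsup_n\EE_h[a_n(\vt+\eps h)]\le\PP\{|\cN(0,1)|\le t\sqrt{v_\infty/v_\lambda}\}.
\]
Integrate against $q$ using the reverse Fatou lemma, and let $\lambda\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:depth}}

In this proof the constants do not depend on $L$. Let $\cI_{\rm or}$ be the information with observed confounders. The tilted covariances are bounded below, so $\cI_{\rm or}\succeq c'(nL/p)I$. Moreover,
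\[
\cI_{\rm or}-\cI=\sum_xN_x\diag\{0,\ \EE_{x,\gamma_0}\Cov_{x,\gamma_0}(z\mid y)\}\succeq0 .
\]
Given $z$, the statistic $S/L$ has mean $\nabla\Lambda_n(z)/L$ and covariance at most $(C'/L)I$. The Jacobian of this mean is at least $c'I$ on $\{\|z\|\le C\}$. Choosing the point of this ball whose mean is nearest to $S/L$ therefore estimates $z$ with mean squared error at most $C'/L$. The posterior mean does at least as well. Hence $\cI\succeq(1-K/L)\cI_{\rm or}$, which gives the first claim.

The bounded vector $\bar z_x$ is constant on the event $\{y=0\}$, whose probability is at least $1-C'L$. This gives the bound on $J_x$.

For \eqref{eq:ancova}, use the linear coordinates $\alpha_x=b^\top x+\nabla\psi_x(\gamma_0)^\top\gamma$ and $\gamma$. By \eqref{eq:info2}, the information in these coordinates is $\diag(N_0,N_1,N_0J_0+N_1J_1)$. The effect of interest is $\alpha_1-\alpha_0-\delta^\top\gamma$. \qed

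\subsection{Proof of Theorem~\ref{thm:overlap}}

We match moments of Poisson mixtures, a device used for example by \citet{wu2016}. Fix an integer $M>1/c$, and let $K=\lceil2\log n/\log\log n\rceil$. In both models, all intercepts vanish, the references have $b_k=0$ and $\gamma_k=1$, and $\gamma_0=1/M$. Put $v=e^{z/M}$.

In the first model, $b_{01}=0$ and $v$ is uniform on $[1,2]$ in both groups. In the second, $b_{01}=\delta\in(0,1)$ and the controls are unchanged. Among the cases, $v$ has density $1+w(v)$, where $w$ is the polynomial of degree less than $MK$ determined by
\[
\int_1^2v^{Mt+m}w(v)\,dv=(e^{-\delta m}-1)\int_1^2v^{Mt+m}\,dv,\qquad 0\le t<K,\quad 0\le m<M .
\]
The exponents are exactly $0,\dots,MK-1$, so $w$ exists, and $\int w=0$. Each right side is at most $M2^{MK}\delta$ in absolute value. The orthonormal Legendre polynomials on $[1,2]$ have coefficients and suprema at most exponential in their degree. Expanding $w$ in this basis gives $\sup|w|\le C_1^K\delta$ for a constant $C_1>1$. Take $\delta=C_1^{-K}/2$. Then $1+w$ is a density between $1/2$ and $3/2$, the assumptions hold for large $C$, and $\delta$ has the stated size.

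In a case cell, the pair $(|y_i|,y_{i0})$ is sufficient for the two models. It is mixed Poisson with rates $Lv^M$ and $(L/p)e^{b_{01}}v$. Let $d_{tm}$ be the difference between the two models in the mixed moment of order $(t,m)$ of these rates. By construction, $d_{tm}=0$ when $t<K$ and $m<M$. In general, $|d_{tm}|\le C_2^t(C_2/p)^m$ for a constant $C_2$. Expanding the exponentials in the Poisson probabilities bounds the total variation distance for one cell by
\[
\sum_{t,m\ge0}\frac{2^{t+m}}{t!\,m!}|d_{tm}|\le C'\Big\{\frac{(2C_2)^K}{K!}+p^{-M}\Big\}\le n^{-2+o(1)}+C'n^{-cM}.
\]
This is $o(1/n)$. Summing over the cells completes the proof. \qed

\end{document}
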